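# A Short Proof of a Corrected Oracle Theorem for Penalized Selection of Mixed Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Wang (2014) select the components of a mixed copula by penalizing the weights in the likelihood. Their main theorem asserts sparsity and gives a limit distribution. The printed limit is false, because it ignores that the weights sum to one. We state the corrected theorem and give a short proof. We assume independent observations, a regular true submodel, density ratios with square-integrable bounds and Lipschitz constants, and a penalty of SCAD type. One elementary inequality shows that removing the superfluous weights increases the criterion near the truth, uniformly over compact sets of the unidentified parameters. The estimator therefore coincides with that of the true submodel with probability tending to one. No tangent cones and no expansions in the boundary directions are needed. The normal limit of Cai and Wang is recovered once one weight is eliminated, while their half-normal limit must be replaced by a point mass.

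KEY WORDS: Boundary parameter; Mixture weights; Oracle property; SCAD; Sparsity; Unidentified parameter.

## 1. INTRODUCTION

Mixtures of copulas allow one model to combine several patterns of dependence. Hu (2006) used them to study the comovement of stock markets. Cai and Wang (2014), henceforth CW, chose the components by penalized likelihood, following Fan and Li (2001) for regression and Chen and Khalili (2008) for the order of a mixture. Yang et al. (2022) extended the method to time-varying weights. The theory looks nonstandard for two reasons: a superfluous weight lies on the boundary of the parameter space, and the dependence parameter attached to it is unidentified.

Existing arguments meet these difficulties in the full model. The scheme of Fan and Li (2001) uses an expansion in all coordinates for the rate, another for sparsity, and a third on the selected coordinates for normality. It requires the full information matrix to be nonsingular. Fermanian and Poignard (2023) developed this scheme for semiparametric copulas, including mixtures. CW added a quadratic approximation over tangent cones in the manner of Self and Liang (1987) and Andrews (1999). Yoshida and Yoshida (2023) treated boundary and unidentified parameters, for a different class of penalties, through limits of likelihood random fields.

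This article makes two contributions. The first is a simpler proof of the main result of CW, their Theorem 2, including the existence of the estimator it concerns. Since the density is linear in the weights, the inequality

$$\frac{y}{1+uy}\le y\qquad (u\ge0,\ 1+uy>0) \tag{1}$$

bounds the slope of the log-likelihood in the superfluous weights by its slope where those weights vanish. The penalty outweighs that slope. This single comparison shows both that the fit of the true submodel is a local maximizer and that no other lies nearby. What remains is one Taylor expansion in a regular model.

The ingredients have precedents. The slope in question is a difference of values of the gradient function of Lindsay (1983). Kim, Choi, and Oh (2008) verified directly that an oracle estimator is a local optimizer, and Fan, Xue, and Zou (2014) used a tangent inequality for convex losses for a similar purpose. The analysis of the submodel is the classical one for constrained likelihood (Aitchison and Silvey 1958). Our point is that concavity in the weights alone removes both nonstandard features, although the likelihood is not jointly concave.

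The second contribution is to correct the statement, which cannot be proved as printed.

1. CW require a positive definite information matrix for all parameters. This is impossible when a superfluous component has a parameter. We require it only for the true submodel.
2. Both printed limit laws contradict the constraint on the weights. We replace them by one formula.
3. CW state their conditions on the penalty at single points or as limits at a point. The condition at the nonzero weights must hold on short intervals. So must the condition at zero, if sparsity is claimed for every root-$T$ consistent local maximizer. The SCAD penalty meets both requirements.

For the claim about every local maximizer, we also require the estimates of the unidentified parameters to be tight. This is automatic if their parameter sets are compact.

Sections 2 and 3 describe the model and the criterion, and Section 4 states the results. Section 5 gives examples showing that the corrections are necessary, and Section 6 concludes. The whole proof is in Appendix A. Appendix B, which the proof does not use, treats the rate for penalties that need not select.

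## 2. A REVIEW OF MIXED COPULAS

Let $X_1,\dots,X_T$ be observations in $\mathbb R^d$ with marginal distribution functions $F_j(\cdot;\alpha_j)$ and marginal densities $f_j(\cdot;\alpha_j)$. Given candidate copula densities $c_k(\cdot;\theta_k)$, $k=1,\dots,s$, the model is

$$f(x;\phi)=\sum_{k=1}^s\lambda_kh_k(x),\qquad h_k(x)=c_k\{F_1(x_1;\alpha_1),\dots,F_d(x_d;\alpha_d);\theta_k\}\prod_{j=1}^df_j(x_j;\alpha_j).$$

Each $h_k$ is a probability density, depending on $(\alpha,\theta_k)$. The parameter $\phi=(\alpha,\lambda,\theta)$ ranges over the set $\Gamma$ on which $\alpha\in\Theta_\alpha$, $\theta_k\in\Theta_k$, $\lambda_k\ge0$ and $\sum_k\lambda_k=1$. The sets $\Theta_\alpha$ and $\Theta_k$ lie in Euclidean spaces.

Number the components so that the true weights $\lambda_{0k}$ are positive for $k\le r$ and zero for $k>r$. Put

$$\phi_r=(\lambda_1,\dots,\lambda_r,\theta_1,\dots,\theta_r,\alpha)\in\mathbb R^q,\qquad w=(\lambda_k)_{k>r},\qquad \eta=(\theta_k)_{k>r}.$$

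We write $w_k=\lambda_k$ for $k>r$, $|w|=\sum_{k>r}w_k$ and $H=\prod_{k>r}\Theta_k$. The set $\Gamma_0$ of true values consists of the points with $\phi_r=\phi_{r0}$, $w=0$ and $\eta\in H$ arbitrary. The parameter space of the true submodel, which uses only the first $r$ components, is denoted by $\Gamma_r$. If $r=s$, then $w$ and $\eta$ are absent.

## 3. COPULA SELECTION VIA PENALIZED LIKELIHOOD

### 3.1 The Criterion

Write $\mathbb P_Tm=T^{-1}\sum_{t}m(X_t)$, and let $p_T=p_{\gamma_T}$ be a penalty with tuning parameter $\gamma_T$. The estimator of CW is a local maximizer over $\Gamma$ of

$$Q(\phi)=T\,\mathbb P_T\ln f(\cdot;\phi)-T\sum_{k=1}^sp_T(\lambda_k).$$

Their criterion also carries a Lagrange term, which vanishes on $\Gamma$.

### 3.2 A Change of Coordinates

Let $\psi\in\Gamma_r$ be $\phi_r$ with its first coordinate $\lambda_1$ replaced by $\lambda_1+|w|$. Thus $\psi$ hands the superfluous weight to the first component. We use $(\psi,w,\eta)$ as linear coordinates on $\Gamma$. Note that $\psi=\phi_r$ when $w=0$, and put $\psi_0=\phi_{r0}$. Define

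$$g(x;\psi)=\sum_{k\le r}\psi_kh_k(x),\qquad \rho_k(x;\psi,\theta_k)=\frac{h_k(x)-h_1(x)}{g(x;\psi)}\quad(k>r).$$

Then

$$f=g\Big(1+\sum_{k>r}w_k\rho_k\Big), \tag{2}$$

where neither $g$ nor $\rho_k$ depends on $w$.

## 4. STATISTICAL PROPERTIES

### 4.1 Notation and Assumptions

As in CW, derivatives in $\psi$ treat all $q$ coordinates as free. Let $S=\nabla\ln g(X;\psi_0)$ and $I_1=E(SS^\top)$. In $\mathbb R^q$, define

$$e=(1,\dots,1,0,\dots,0)^\top,\qquad v=(\lambda_{01},\dots,\lambda_{0r},0,\dots,0)^\top,$$

$$b_1=(p_T'(\lambda_{01}),\dots,p_T'(\lambda_{0r}),0,\dots,0)^\top,\qquad \Sigma_1=\operatorname{diag}\{p_T''(\lambda_{01}),\dots,p_T''(\lambda_{0r}),0,\dots,0\},$$

where $e$ has $r$ ones. Put $b_T=\max_{k\le r}|p_T'(\lambda_{0k})|$ and $\bar b=v^\top b_1$.

**Assumptions:**

**(A1)** The observations are iid with density $g(\cdot;\psi_0)$. The densities $f(\cdot;\phi)$, $\phi\in\Gamma$, are positive on the same set. The true values of $\alpha,\theta_1,\dots,\theta_r$ are interior points of their parameter sets.

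**(A2)** On a ball around $\psi_0$, $\ln g(x;\cdot)$ has third derivatives, bounded by an integrable function of $x$. The matrix $I_1$ is finite, is positive definite, and equals $-E\nabla^2\ln g(X;\psi_0)$.

**(A3)** For each $k>r$ and each compact $K_k\subset\Theta_k$, there are a neighborhood of $\{\psi_0\}\times K_k$ in $\Gamma_r\times\Theta_k$ and a function $M$ with $EM^2(X)<\infty$ such that, on this neighborhood, $\rho_k(x;\cdot)$ is bounded by $M(x)$ and Lipschitz with constant $M(x)$.

**(A4)** The penalty is continuous on $[0,\infty)$, $p_T(0)=0$, and $b_T=O(T^{-1/2})$. For every $C$, $p_T''\to0$ uniformly on the intervals $|t-\lambda_{0k}|\le CT^{-1/2}$, $k\le r$.

**(A5)** $\sqrt T\gamma_T\to\infty$, and there are $\kappa>0$ and $\varepsilon_T>0$ such that $p_T'\ge\kappa\gamma_T$ on $(0,\varepsilon_T)$ for all large $T$.

*Remark 1.* Assumptions (A1)–(A3) ask no more than CW use. Interiority is implicit in their tangent cones. They bound all third derivatives of $\ln f$ near $\Gamma_0$ by a square-integrable function $M$. We read this bound as locally free of $\phi$, as in Fan and Li (2001) and as their Taylor expansions require. Together with their information condition, it gives (A2).

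For (A3), let $D=\partial/\partial\lambda_k-\partial/\partial\lambda_1$. At $w=0$ we have $D\ln f=\rho_k$ and $D^3\ln f=2\rho_k^3$. Hence $\rho_k$ and its second derivatives are bounded on small balls by a multiple of $1+M$. By Taylor's formula, so is its gradient on the balls of half the radius. A finite covering gives (A3).

*Remark 2.* Assumption (A5) restates the conditions $\sqrt T\gamma_T\to\infty$ and $\liminf_{T}\liminf_{t\downarrow0}p_T'(t)/\gamma_T>0$ of CW. In (A4), CW print only $p_T''(\lambda_{0k})\to0$, but their expansion of the penalty uses the uniform version; compare Fan and Peng (2004). The SCAD penalty is linear with slope $\gamma_T$ on $(0,\gamma_T)$ and constant beyond a fixed multiple of $\gamma_T$. If $\gamma_T\to0$ and $\sqrt T\gamma_T\to\infty$, it satisfies (A4) and (A5) with $\varepsilon_T=\gamma_T$, and eventually $b_1=0$ and $\Sigma_1=0$.

### 4.2 Large Sample Theory

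The first result constructs the estimator. It also shows that the unidentified parameter may take any prescribed value.

**Theorem 1.** *Under (A1)–(A5), there is a random $\tilde\psi\in\Gamma_r$ with $\|\tilde\psi-\psi_0\|=O_p(T^{-1/2})$ and the following property. For each compact $K\subset H$, with probability tending to one, $(\tilde\psi,0,\eta)$ is a local maximizer of $Q$ on $\Gamma$ for every $\eta\in K$.*

Call $\hat\eta$ *tight* if for each $\delta>0$ there is a compact $K\subset H$ with $\limsup_TP(\hat\eta\notin K)\le\delta$. Let $\xi$ be $\phi_r$ with $\lambda_1$ deleted. On $\Gamma_r$ we have $\phi_r-\phi_{r0}=A(\xi-\xi_0)$, where $A$ is a fixed $q\times(q-1)$ matrix of full rank with $A^\top e=0$. The matrix $J=A^\top I_1A$ is the Fisher information for $\xi$ in the true submodel.

**Theorem 2.** *Assume (A1)–(A5). Let $\hat\phi$ be an estimator $(\tilde\psi,0,\hat\eta)$ from Theorem 1. If $\sqrt T\varepsilon_T\to\infty$, as for SCAD, $\hat\phi$ may instead be any local maximizer of $Q$ with $\operatorname{dist}(\hat\phi,\Gamma_0)=O_p(T^{-1/2})$ and $\hat\eta$ tight. Then:*

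*(a) Sparsity: with probability tending to one, $\hat w=0$ and $\hat\phi_r=\tilde\psi$.*

*(b) Asymptotic distribution: for every $r\ge1$,*

$$\sqrt T\big[(I_1+\Sigma_1)(\hat\phi_r-\phi_{r0})+b_1-\bar b\,e\big]\xrightarrow{d}N(0,\ I_1-ee^\top). \tag{3}$$

*In particular:*

*(i) When $r>1$,*

$$\sqrt T\big[(J+A^\top\Sigma_1A)(\hat\xi-\xi_0)+A^\top b_1\big]\xrightarrow{d}N(0,J).$$

*(ii) When $r=1$, $P(\hat\lambda_1=1)\to1$ and $\sqrt T(\hat\xi-\xi_0)\xrightarrow{d}N(0,J^{-1})$, where $\xi=(\theta_1,\alpha)$.*

*Remark 3.* For $r>1$, CW print (3) without the terms $\bar b\,e$ and $ee^\top$. Part (i) is exactly their formula written in the free parameter $\xi$, since $A^\top b_1$ and $A^\top\Sigma_1A$ are the gradient and Hessian of the penalty in $\xi$. For $r=1$, their limit agrees with ours except in the weight coordinate, where they obtain the positive part of a normal variable. Their Remark 2 takes the score to have mean zero. In these coordinates its mean is $e$, so its covariance is $I_1-ee^\top$.

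## 5. EXAMPLES

*Example 1 (the assumptions).* Take $d=2$, margins $N(\alpha_j,1)$, and the copula densities

$$c_k(u;\theta_k)=1+\tfrac12\cos\{2\pi k(u_1-u_2)-\theta_k\},\qquad\theta_k\in[-1,1],$$

with true values $|\theta_{0k}|<1$ for $k\le r$. Use SCAD with $\gamma_T=T^{-1/4}$.

The mixed copula density is at least $1/2$, so the third derivatives of $\ln f$ are bounded near $\Gamma_0$. Differentiating $\int f\,dx=\sum_k\lambda_k$ twice gives the information identity. The margins identify $\alpha$, and Fourier coefficients identify the weights and $\theta_1,\dots,\theta_r$. The coordinates of $S$ are linearly independent. Indeed, the score for $\alpha_j$ is $x_j-\alpha_j$ plus a bounded function, and the other scores are linearly independent trigonometric polynomials divided by the mixed copula density.

Thus (A1)–(A5) hold for all $1\le r\le s$, and the printed assumptions of CW hold when $r=s$. When $r<s$ their information matrix is singular, here as in any model with an unidentified $\theta_k$, because $\partial f/\partial\theta_k=0$ at $\lambda_k=0$.

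*Example 2 (the printed limits fail).* We use the identity $I_1v=e$, proved in (A.1) below. In Example 1 with $r=s=2$, every point of $\Gamma$ satisfies

$$v^\top I_1(\phi_r-\phi_{r0})=\lambda_1+\lambda_2-1=0.$$

Part (b)(i) of CW would make $\sqrt T$ times this quantity, evaluated at the estimator, converge to $N(0,v^\top I_1v)=N(0,1)$.

With $r=s=1$, the first coordinate of $\sqrt TI_1(\hat\phi_r-\phi_{r0})$ is $\sqrt T(\hat\lambda_1-1)=0$. Part (b)(ii) of CW would make it converge to $\max(Z,0)$ with $Z\sim N(0,1)$.

*Example 3 (the penalty conditions).* In Example 1, take $s=2$ and treat $\alpha$ and $\theta$ as known. The printed assumptions of CW hold in both cases below, with $\gamma_T=T^{-1/4}$.

First let $r=1$ and $p_T'(t)=\gamma_T(1-Tt)_+$. The log-likelihood is, up to a constant, $\sum_t\ln\{1+w\rho_2(X_t)\}$, where $\rho_2$ is bounded and has mean zero and variance $\sigma^2>0$. This function is concave. Its slope at zero, divided by $\sqrt T$, tends to $N(0,\sigma^2)$, and its curvature, divided by $T$, tends to $-\sigma^2$ on shrinking neighborhoods of zero. Its maximizer $\bar w$ on $[0,1]$ therefore satisfies $\sqrt T\bar w\xrightarrow{d}\max(Z,0)/\sigma$.

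With probability tending to $1/2$, $\bar w$ lies in $(1/T,1-1/T)$, where the penalty is constant, and so is a local maximizer of $Q$. Use $\bar w$ on this event and the estimator of Theorem 1 otherwise. The result is a root-$T$ consistent local maximizer that is not sparse. So the condition $\sqrt T\varepsilon_T\to\infty$ cannot be dropped from the claim about every maximizer.

Next let $r=2$ and $\lambda_{01}=1/3$. Let $p_T$ be smooth and concave, with $p_T'=\gamma_T$ below $1/3-2/T$ and $p_T'=0$ above $1/3-1/T$. For $1/3-CT^{-1/2}\le\lambda_1<1/3-2/T$, the derivative of $Q/T$ in $\lambda_1$ along the simplex is uniformly $O_p(T^{-1/2})-\gamma_T$, which is negative with probability tending to one. Every root-$T$ consistent local maximizer thus has $P(\hat\lambda_1\ge1/3-2/T)\to1$, which rules out a nondegenerate normal limit. So the uniformity in (A4) cannot be dropped.

## 6. CONCLUSION

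Under (A1)–(A5), the sparse local maximizer of the criterion of CW is the penalized estimator of the true submodel. Its limit law is the usual one for a regular model with a linear constraint. The superfluous components enter the argument only through inequality (1) and a bound on the sample means of the ratios $\rho_k$.

Like the conditions of CW, Assumption (A3) requires these ratios to be square integrable. This must be checked when a superfluous component has stronger tail dependence than the true copula. It would be useful to know how $\gamma_T$ should be chosen when it fails.

## APPENDIX A: PROOFS OF THEOREMS

Besides the law of large numbers and the central limit theorem, we use one textbook fact (van der Vaart 1998, Theorem 19.5 and Example 19.7). If $\theta$ ranges over a bounded Euclidean set, $|m_\theta|\le M$, $|m_\theta-m_{\theta'}|\le M\|\theta-\theta'\|$ and $EM^2<\infty$, then

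$$\sup_\theta|\mathbb P_Tm_\theta-Em_\theta|=O_p(T^{-1/2}).$$

It serves only to make the results uniform in $\eta$. For a single $\eta$, Chebyshev's inequality suffices.

By (A4) and (A5), we may choose $a_T$ with $\sqrt Ta_T\to\infty$ so slowly that $a_T\to0$, $a_T=o(\gamma_T)$, and $p_T''\to0$ uniformly on the intervals $|t-\lambda_{0k}|\le2a_T$, $k\le r$. On these intervals $|p_T'|\le b_T+o(a_T)=o(a_T)$. Fix a compact $K\subset H$ and define

$$D_T=\{\psi\in\Gamma_r:\|\psi-\psi_0\|<a_T\},$$

$$N_T=\{(\psi,w,\eta)\in\Gamma:\ \psi\in D_T,\ |w|<\min(a_T,\varepsilon_T),\ \operatorname{dist}(\eta,K)<a_T\}.$$

The set $N_T$ is open in $\Gamma$. On the face $w=0$, the criterion $Q/T$ does not depend on $\eta$ and equals

$$G(\psi)=\mathbb P_T\ln g(\cdot;\psi)-\sum_{k\le r}p_T(\psi_k).$$

**Lemma A.1.** *With probability tending to one, $\tilde\psi=\arg\max_{D_T}G$ exists and is the only local maximizer of $G$ in $D_T$. Moreover, $\Delta=\tilde\psi-\psi_0$ is $O_p(T^{-1/2})$, and*

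$$I_1\Delta+b_1-\bar b\,e=\mathbb P_TS-e+o_p(T^{-1/2}).$$

*Proof.* Since $g$ is linear in the weights, $\sum_{k\le r}\psi_k\,\partial\ln g/\partial\psi_k=1$. At $\psi_0$, this identity gives $v^\top S=1$, and its gradient gives $(\nabla^2\ln g)v=-(S_1,\dots,S_r,0,\dots,0)^\top$. Also $ES_k=\int h_k=1$ for $k\le r$. The two expressions for $I_1$ in (A2) therefore yield

$$v^\top S=1,\qquad ES=I_1v=e. \tag{A.1}$$

By (A2), the law of large numbers and the choice of $a_T$,

$$\sup_{\|\psi-\psi_0\|\le a_T}\|\nabla^2G(\psi)+I_1\|=o_p(1). \tag{A.2}$$

So for a constant $c>0$, with probability tending to one, all eigenvalues of $\nabla^2G$ on this ball are at most $-2c$.

For large $T$, the closure of $D_T$ is the intersection of the ball with the hyperplane $e^\top\psi=1$. Let $\tilde\psi$ maximize $G$ on this set. Since $\nabla G(\psi_0)=\mathbb P_TS-b_1$ and $e^\top\Delta=0$,

$$0\le G(\tilde\psi)-G(\psi_0)\le(\mathbb P_TS-e-b_1)^\top\Delta-c\|\Delta\|^2.$$

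Hence $\|\Delta\|=O_p(T^{-1/2})=o_p(a_T)$, and $\tilde\psi\in D_T$ with probability tending to one. By strict concavity it is the only local maximizer there.

At this interior maximum, $\nabla G(\tilde\psi)=\nu e$ for some scalar $\nu$. By (A.2),

$$\mathbb P_TS-b_1-I_1\Delta=\nu e+o_p(T^{-1/2}).$$

Multiplying by $v^\top$ and using (A.1), $v^\top e=1$ and $e^\top\Delta=0$ gives $\nu=1-\bar b+o_p(T^{-1/2})$. Substituting this value proves the lemma. □

**Lemma A.2.** *With probability tending to one, $u\mapsto Q(\psi,uw,\eta)$ is strictly decreasing on $[0,1]$ for every $(\psi,w,\eta)\in N_T$ with $w\ne0$.*

*Proof.* Put $y=\sum_{k>r}w_k\rho_k$. By (2), the log density along the segment is $\ln g+\ln(1+uy)$. Its derivative in $u$ is at most $y$ by (1), which holds because $y-y/(1+uy)=uy^2/(1+uy)$. Thus, for $0<u\le1$,

$$\frac1T\frac{d}{du}Q(\psi,uw,\eta)\le\sum_{k>r:\,w_k>0}w_k\Big\{\mathbb P_T\rho_k(\cdot;\psi,\theta_k)+p_T'(\psi_1-u|w|)-p_T'(uw_k)\Big\}. \tag{A.3}$$

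Let $K_k$ be the projection of $K$ on $\Theta_k$. For every $\theta_k$ we have $E\rho_k(X;\psi_0,\theta_k)=\int(h_k-h_1)=0$. By (A3) and the fact quoted above,

$$\sup_{\theta_k\in K_k}|\mathbb P_T\rho_k(\cdot;\psi_0,\theta_k)|=O_p(T^{-1/2}). \tag{A.4}$$

On $N_T$, the pair $(\psi,\theta_k)$ is within $2a_T$ of $\{\psi_0\}\times K_k$. So the first term in the braces of (A.3) is at most $O_p(T^{-1/2})+2a_T\mathbb P_TM=O_p(a_T)$, uniformly. The second term is $o(a_T)$, and $p_T'(uw_k)\ge\kappa\gamma_T$. Since $a_T=o(\gamma_T)$, all the braces are negative throughout $N_T$ with probability tending to one. Continuity at $u=0$ finishes the proof. □

*Proof of Theorem 1.* Take $\tilde\psi$ from Lemma A.1, which does not involve $K$, and set $\tilde\psi=\psi_0$ off the event of that lemma. On the events of both lemmas, every $(\psi,w,\eta)\in N_T$ and every $\eta^*\in K$ satisfy

$$Q(\psi,w,\eta)\le TG(\psi)\le TG(\tilde\psi)=Q(\tilde\psi,0,\eta^*).$$

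As $N_T$ is a neighborhood of $(\tilde\psi,0,\eta^*)$ in $\Gamma$, this point is a local maximizer. □

*Proof of Theorem 2.* (a) For the estimator of Theorem 1 there is nothing left to prove. Suppose that $\sqrt T\varepsilon_T\to\infty$ and that $\hat\phi$ is any local maximizer as in the statement. Given $\delta>0$, choose $K$ by tightness. Then $\hat\phi\in N_T$ with probability at least $1-\delta-o(1)$.

By Lemma A.2, a local maximizer in $N_T$ has $w=0$, since otherwise shrinking $w$ would increase $Q$. Its coordinate $\psi$ is then a local maximizer of $G$ in $D_T$, and equals $\tilde\psi$ by Lemma A.1. Letting $\delta\downarrow0$ proves (a).

(b) By (A.1) and the central limit theorem, $\sqrt T(\mathbb P_TS-e)\xrightarrow{d}N(0,I_1-ee^\top)$. Also $\Sigma_1\Delta=o_p(T^{-1/2})$. So (3) follows from (a) and Lemma A.1. Multiplying (3) by $A^\top$ gives the display in (i), for any $r\ge1$. When $r=1$, $\hat w=0$ forces $\hat\lambda_1=1$, and $A^\top b_1$ and $A^\top\Sigma_1A$ vanish. This gives (ii). □

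## APPENDIX B: THE RATE WITHOUT SELECTION

Theorem 1 of CW also asserts a rate for penalties that need not satisfy (A5). For completeness we give a version with a condition on the information that can be met. The argument is that of Fan and Li (2001), made uniform in $\eta$.

**Proposition B.1.** *Assume (A1), and let $H$ be compact. Assume the bound on third derivatives described in Remark 1 and the information identity for $\ln f$ on $\Gamma_0$. Suppose that the information matrix $I(\eta)$ for $(\psi,w)$ is finite and positive definite for each $\eta\in H$. Let $p_T\ge0$ be continuous with $p_T(0)=0$, let $d_T=T^{-1/2}+b_T\to0$, and let $p_T''\to0$ uniformly within distance $Cd_T$ of the nonzero weights, for every $C$. Then, with probability tending to one, $Q$ has a local maximizer $\hat\phi$, and $\operatorname{dist}(\hat\phi,\Gamma_0)=O_p(d_T)$.*

*Proof.* Put $z=(\psi-\psi_0,w)$. Choose $a_T\to0$ with $a_T/d_T\to\infty$ so slowly that $p_T''\to0$ uniformly at the first $r$ weights for $\|z\|\le a_T$. Let $(\hat z,\hat\eta)$ maximize $Q$ over the compact subset of $\Gamma$ where $\|z\|\le a_T$.

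By Remark 1, (A2) and (A3) hold, and hence so do (A.1) and (A.4) with $K=H$. The derivative of $\mathbb P_T\ln f$ at $(0,\eta)$ in a feasible direction $z$ is therefore

$$(\mathbb P_TS-e)^\top(\psi-\psi_0)+\sum_{k>r}w_k\,\mathbb P_T\rho_k(\cdot;\psi_0,\theta_k)=O_p(T^{-1/2})\|z\|,$$

uniformly in $\eta$. The second derivatives of $\ln f$ are locally Lipschitz with integrable constants. The law of large numbers on finite nets then shows that the Hessian of $\mathbb P_T\ln f$ in $z$ is uniformly $-I(\eta)+o_p(1)$ on the compact set. By continuity and compactness, the eigenvalues of $I(\eta)$ are bounded away from zero.

Discard the nonnegative penalties on $w$ and expand the others. For some $c>0$, with probability tending to one,

$$0\le T^{-1}\{Q(\hat z,\hat\eta)-Q(0,\hat\eta)\}\le O_p(d_T)\|\hat z\|-c\|\hat z\|^2.$$

Thus $\|\hat z\|=O_p(d_T)=o_p(a_T)$, and $(\hat z,\hat\eta)$ is a local maximizer on $\Gamma$ with probability tending to one. □
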